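# Critical Processors for Pipeline Latency: NEXPTIME-Completeness for General Mappings on Heterogeneous Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a processor fails, a pipeline can be mapped again onto the surviving processors. Call the processor *critical* if its loss increases the optimal latency of at least one pipeline. This is a property of the platform alone. We determine how hard it is to decide, in the model of Benoit, Rehn-Sonigo and Robert without replication.

For general mappings, the optimal latency of any given pipeline is a shortest path computation. Nevertheless, deciding criticality is NEXPTIME-complete on fully heterogeneous platforms with speeds and bandwidths written in binary. It therefore has no polynomial algorithm, whether or not P = NP. The problem drops to NP-complete when the ratio between bandwidths is bounded by any constant greater than 1, or when link costs obey the triangle inequality. For interval mappings on fully heterogeneous platforms, it is $\Sigma_2^p$-complete.

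**Keywords:** heterogeneity, pipeline, latency, processor failure, complexity results.

## 1 Introduction

A platform usually serves many applications, most of which are unknown when it is built. Its administrator must still decide which machines need a spare and which can be retired. These decisions concern all applications at once.

Benoit, Rehn-Sonigo and Robert [2] study the latency and reliability of a given pipeline on a given platform. They show that with identical links, the fastest processor alone achieves the optimal latency, whereas heterogeneous links may require several processors. They also show that an optimal *general* mapping, in which a processor may receive non-consecutive stages, can be found in polynomial time.

In this paper we ask which processors matter. With identical links, only the fastest one can. With heterogeneous links, can we recognize a processor whose failure never costs any latency, whatever the pipeline? The answer is as follows.

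| Platform | Mappings | Is a given processor critical? |
|---|---|---|
| Identical links | general or interval | polynomial (from [2]) |
| Bandwidth ratio at most a fixed $\beta_0>1$, or triangle inequality | general | NP-complete (Theorem 1) |
| Fully Heterogeneous | interval | $\Sigma_2^p$-complete (Theorem 2) |
| Fully Heterogeneous | general | NEXPTIME-complete (Theorem 3) |

In the last case, with $m$ processors, pipelines of $2^m-1$ stages always suffice to reveal a critical processor, and $2^{\Omega(m)}$ stages are sometimes needed. In the same case, the worst slowdown caused by the failure can be approximated in polynomial space, and doing so is PSPACE-hard (Theorem 4).

Section 2 defines the problems and Section 3 gives examples. Section 4 contains the proofs. Section 5 discusses earlier work and concludes.

## 2 Framework and decision problems

### 2.1 Framework

A *pipeline* with $n\ge1$ stages is a vector $\pi=(\delta_0,w_1,\delta_1,\dots,w_n,\delta_n)$ of nonnegative rationals. Stage $i$ reads data of size $\delta_{i-1}$, performs $w_i$ operations, and writes data of size $\delta_i$.

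A *platform* is a clique of $m\ge2$ processors, together with two special nodes $\mathsf{in}$ and $\mathsf{out}$. It is described by positive rational costs, written in binary:

- $c(u)$ is the inverse of the speed of processor $u$;
- $d(u,v)=d(v,u)$ is the inverse of the bandwidth between distinct processors $u$ and $v$;
- $d(\mathsf{in},u)$ and $d(u,\mathsf{out})$ are the inverses of the input and output bandwidths.

We set $d(u,u)=0$. The *bandwidth ratio* $\beta$ is the largest link cost divided by the smallest. A platform is *Communication Homogeneous* if $\beta=1$. Unrestricted platforms are *Fully Heterogeneous*.

A *general mapping* is any sequence $x=(x_1,\dots,x_n)$ of processors. It is an *interval mapping* if the stages of each processor are consecutive. Put $x_0=\mathsf{in}$ and $x_{n+1}=\mathsf{out}$, and call $(x_i,x_{i+1})$ *step* $i$. The latency is

$$T(\pi,x)=\sum_{i=0}^{n}\delta_i\,d(x_i,x_{i+1})+\sum_{i=1}^{n}w_i\,c(x_i).\tag{1}$$

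As in the latency minimization problem of [2], stages are not replicated. An optimal general mapping is a shortest path in a graph with $n$ layers of $m$ vertices [2, Theorem 4].

### 2.2 Critical processors

Fix a class of mappings. Let $L(\pi)$ be the optimal latency, and let $L_z(\pi)$ be the optimal latency among mappings that avoid processor $z$. A *witness* for $z$ is a pipeline with $L_z(\pi)>L(\pi)$, and $z$ is *critical* if it has a witness. The *slowdown* of $z$ is the supremum of $L_z(\pi)/L(\pi)$ over pipelines with $L(\pi)>0$.

By continuity, requiring pipelines to have positive entries would change neither notion. Mappings are general unless stated otherwise.

## 3 Motivating examples

On a Communication Homogeneous platform, it is optimal to put the whole pipeline on a fastest processor [2, Theorem 2]. Hence $z$ is critical exactly when it is the unique fastest processor.

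Now take three processors with $d(\mathsf{in},P_u)=u$, $c(P_u)=4-u$ and unit output costs. Let $d(P_1,P_2)=d(P_2,P_3)=1$ and $d(P_1,P_3)=10$. For a single stage, the latency on $P_2$ is the average of the latencies on $P_1$ and $P_3$, so $P_2$ looks useless. However, for $\pi=(10,1,2,20,0)$ the mapping $(P_2,P_3)$ has latency $44$, while the four mappings that avoid $P_2$ have latencies $51$, $53$, $73$ and $111$. Thus $P_2$ is critical, but it takes two stages to see it.

Informally, much longer witnesses arise as follows. Take a slow hub and processors $v_1,\dots,v_k$, each much faster and much farther from the hub than the previous one. A pipeline can offer brief opportunities to visit them, in the order $v_1,v_2,v_1,v_3,v_1,v_2,v_1,\dots$. A mapping that stays on a fast processor misses the next opportunity to reach a faster one. It must therefore return to the hub exponentially often. Lemma 4 makes this precise and uses it as a clock.

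## 4 Complexity results

### 4.1 Preliminary lemmas

We first bound the length of a witness, and then the size of its entries.

**Lemma 1.** *For every pipeline $\pi$ there is a pipeline $\pi'$ with $L(\pi')=L(\pi)$ and $L_z(\pi')\ge L_z(\pi)$, which has an optimal mapping that changes processor at every step. The number of stages of $\pi'$ is at most:*

- *$m$ for interval mappings;*
- *$\min(2^m-1,\,2\beta m)$ for general mappings;*
- *$2m$ for general mappings when $d$ obeys the triangle inequality on processors.*

*Proof.* Take an optimal mapping with the fewest maximal blocks of consecutive stages on one processor. Let $u_1,\dots,u_p$ be the processors of these blocks. Merge each block into one stage, adding up its work, to obtain $\pi'$. Mappings of $\pi'$ correspond to the mappings of $\pi$ that are constant on each block, with the same latency. So it only remains to bound $p$. For interval mappings, $p\le m$.

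Consider general mappings. Between two occurrences of a processor there is a strictly faster one, since otherwise that processor could take over all the stages in between. Hence, in any contiguous part of $u_1,\dots,u_p$, a fastest processor occurs only once. Splitting there and using induction on the number of distinct processors gives $p\le2^m-1$.

Call a pair $i<j$ a *valley* if each of $u_{i+1},\dots,u_{j-1}$ is no faster than $u_i$ and no faster than $u_j$. If $j-i\ge2$, choose the smallest of the $j-i$ transferred data sizes. Give the stages of blocks $i,\dots,j$ before that point to $u_i$, and the others to $u_j$. This reduces the number of blocks and does not increase computation time. It must therefore increase communication time, which forces

$$d(u_i,u_j)>\sum_{l=i}^{j-1}d(u_l,u_{l+1}).$$

So every valley has $j-i\le\beta$, and $j-i=1$ under the triangle inequality.

Let $r$ be the first position of maximum speed. Mark each position $i\le r$ whose processor is strictly faster than all earlier ones. Mark each position $i>r$ whose processor is strictly faster than all later ones. There are at most $2m$ marks, including $1$ and $p$, and consecutive marks form valleys. The remaining bounds follow. ∎

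**Lemma 2.** *If $z$ has a witness with $n$ stages, it has one with $n$ stages whose encoding size is polynomial in $n$ and in the size of the platform.*

*Proof.* Let $x$ be an optimal mapping of the witness. Consider the linear system in $\pi$ given by $\pi\ge0$ and by $T(\pi,y)-T(\pi,x)\ge1$ for every mapping $y$ avoiding $z$. It is feasible by scaling, so its polyhedron has a vertex. This vertex is a witness and is determined by $2n+1$ of the constraints. Cramer's rule bounds its size. ∎

Our reductions are easier to describe on directed graphs, but platforms are undirected cliques. The following construction passes from one to the other.

A *scheme* is a directed graph on $V\cup\{\mathsf{in},\mathsf{out}\}$, without loops or opposite arcs, in which $\mathsf{in}$ is a source and $\mathsf{out}$ is a sink. It comes with:

- positive costs $c$ on $V$ and $d$ on the arcs, where arcs into $\mathsf{out}$ cost $1$;
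- a number $D>1$ larger than every arc cost;
- a marked vertex $t_*\in V$ that has no arc to $\mathsf{out}$.

Its platform has two *floors*. The processors $(u,0)$ and $(u,1)$, for $u\in V$, both have cost $c(u)$. Arcs are copied, with their costs, as follows.

- An arc $u\to v$ within $V$ gives arcs $(u,\ell)\to(v,\ell')$ for all $\ell'\le\ell$.
- An arc $\mathsf{in}\to u$ gives $\mathsf{in}\to(u,0)$, and an arc $u\to\mathsf{out}$ gives $(u,0)\to\mathsf{out}$.

We add a processor $z$ with the same cost and the same arcs as $(t_*,0)$. We then add arcs $z\to\mathsf{out}$ and $(t_*,1)\to\mathsf{out}$, of cost $1$. A link that carries an arc has the cost of that arc, in both directions. All other links are *slow* and cost $D$.

A *route* is a sequence $\mathsf{in},u_1,\dots,u_n$ with $u_i\in V$, in which each step stays in place or follows an arc of the scheme. Its cost is given by (1), with output cost $1$. It is a *marked route* if $u_n=t_*$, and an *exit route* if $u_n\to\mathsf{out}$ is an arc.

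A marked route, placed on floor $0$ with $z$ in the role of $t_*$, is a mapping of the same cost. An exit route placed on floor $0$ is a mapping of the same cost that avoids $z$.

**Lemma 3.** *If $\pi$ is a witness for $z$ in the platform of a scheme, then some marked route is strictly cheaper for $\pi$ than every exit route.*

*Proof.* Let $x$ be an optimal mapping, and obtain $x'$ by replacing $z$ with $(t_*,0)$. Only the output cost can increase. Since $\pi$ is a witness, it does increase, so $x_n=z$. Write $x'_j=(u_j,\ell_j)$.

Suppose some step $i<n$ of $x'$ neither stays in place nor follows an arc forward. Put $y_j=(u_j,0)$ for $1\le j\le i$, and $y_j=(u_j,1)$ for $i<j\le n$. Then $y$ avoids $z$ and has the same computation costs as $x$. We compare the steps.

- A slow step of $x'$ already has the largest possible cost.
- A step $j\ne i$, $j<n$, that is not slow remains a stay, or remains on a copy of the same arc.
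- If step $i$ is not slow, it runs backward along a copy of an arc $u_{i+1}\to u_i$. The arc $(u_{i+1},1)\to(u_i,0)$ is also such a copy.
- The output from $(t_*,1)$ costs $1$, as it does from $z$.

Thus $T(\pi,y)\le T(\pi,x)$, a contradiction. So $\mathsf{in},u_1,\dots,u_n$ is a marked route of cost at most $L(\pi)$. Every exit route costs at least $L_z(\pi)>L(\pi)$. ∎

### 4.2 Platforms with bounded heterogeneity

The smallest departure from identical links already makes the problem hard.

**Theorem 1.** *For every fixed rational $\beta_0>1$, deciding whether a processor is critical for general mappings is NP-complete on platforms with $\beta\le\beta_0$. The same holds on platforms that obey the triangle inequality.*

*Proof.* For membership, guess a witness of polynomial size (Lemmas 1 and 2) and check it with two shortest path computations.

For hardness, we reduce from SAT, with variables $1,\dots,k$ and clauses $1,\dots,r$. Let $\varepsilon=\frac12\min(1,\beta_0-1)$, $K=8/\varepsilon$ and $n=k+1$.

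The scheme has vertices $(g,i,a)$, with *lane* $0\le g\le r$, *layer* $1\le i\le n$ and bit $a\in\{0,1\}$. Layer $n$ uses only the bit $0$. For $g\ge1$ and $i\le k$, we omit $(g,i,a)$ if giving the value $a$ to variable $i$ satisfies clause $g$.

Vertex $(g,i,a)$ costs $K^{-2i-a}$. It receives an arc of cost $1+a\varepsilon$ from each vertex $(g,i-1,a')$, or from $\mathsf{in}$ if $i=1$. There are arcs $(g,n,0)\to\mathsf{out}$ for $g\ge1$. We set $t_*=(0,n,0)$ and $D=1+2\varepsilon$. All link costs lie in $[1,\min(2,\beta_0)]$, so the platform meets both restrictions.

Suppose the formula is unsatisfiable. A marked route spells an assignment, which falsifies some clause $g$. Moving the route to lane $g$ gives an exit route of equal cost. By Lemma 3, $z$ is not critical.

Suppose now that $a_1,\dots,a_k$ satisfies the formula, and set $a_n=0$. Let $x$ be the mapping of the marked route through the vertices $(0,i,a_i)$. For $\theta>0$, take $\delta_i=\theta^i$ and $w_i=\theta^{i-1}\varepsilon/(2c(x_i))$. Then

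$$T(\pi,y)=\sum_{i=1}^n\theta^{i-1}f_i(y)+\theta^n d(y_n,\mathsf{out}),\qquad f_i(y)=d(y_{i-1},y_i)+\frac{\varepsilon\,c(y_i)}{2\,c(x_i)},$$

and $f_i(x)=1+a_i\varepsilon+\varepsilon/2<2$.

Let $y$ avoid $z$. Assume that $y_{i-1}$ is in layer $i-1$ on floor $0$ (or that $i=1$), and that $f_i(y)\le f_i(x)$. Then $c(y_i)\le c(x_i)$, since otherwise $f_i(y)\ge\varepsilon K/2=4$. So $y_i$ is in layer $i$ or higher. Also $d(y_{i-1},y_i)\le1+a_i\varepsilon$. The step therefore follows an arc forward, to a vertex of layer $i$ on floor $0$. Its bit is at most $a_i$ by the link bound and at least $a_i$ by the speed bound. Hence $f_i(y)=f_i(x)$.

By induction, either the first nonzero difference $f_i(y)-f_i(x)$ is positive, or $y$ spells the satisfying assignment within one lane of floor $0$. In the latter case the lane is $0$, and $y$ has output cost $D>1$. In both cases, the lowest nonzero coefficient of the polynomial $T(\pi,y)-T(\pi,x)$ in $\theta$ is positive. There are finitely many $y$, so $\pi$ is a witness for small rational $\theta$. ∎

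### 4.3 Interval mappings on Fully Heterogeneous platforms

**Theorem 2.** *On Fully Heterogeneous platforms, deciding whether a processor is critical for interval mappings is $\Sigma_2^p$-complete.*

*Proof.* By Lemmas 1 and 2, $z$ is critical exactly when there exist $\pi$ and $x$ of polynomial size such that every $y$ avoiding $z$ has $T(\pi,y)>T(\pi,x)$. This proves membership.

For hardness, take a CNF formula with variables $1,\dots,k$, some of which are called *outer*, and clauses $1,\dots,r$. It is $\Sigma_2^p$-complete to decide whether some assignment of the outer variables has no satisfying extension [13]. Put $s=k+r+1$. The integer $K\ge2$ is fixed below. The platform has three parts.

The *checker* has checkpoints $g_0,\dots,g_s$, with $c(g_j)=K^{-j-1}$.

- For each variable $i$ and bit $a$, it has a *branch*, which is a path $g_{i-1},(i,a,0),\dots,(i,a,r+1),g_i$. We set $c(i,a,0)=K^a$ and $c(i,a,r+1)=K^{1-a}$.
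- One new processor is linked to $g_k$ and $g_{k+1}$.
- For $1\le j\le r$, processor $(i,a,j)$ is linked to $g_{k+j}$ and $g_{k+j+1}$ if giving the value $1-a$ to variable $i$ satisfies clause $j$.
- A last processor $z''$ is linked to $g_s$.

The *selector* has checkpoints $g'_0,\dots,g'_s$, with $c(g'_j)=c(g_j)$.

- For an outer variable $i$, copies of both branches join $g'_{i-1}$ to $g'_i$.
- For any other variable, there is a single branch of the same length, whose first and last inner processors both cost $K$.
- For each $k\le j<s$, one new processor is linked to $g'_j$ and $g'_{j+1}$.
- Two processors $z$ and $z'$ are linked to $g'_s$.

The third part is one processor $J$, with $c(J)=K^{-s-1}$.

We link $\mathsf{in}$ to $g_0$ and $g'_0$, and we link $z$, $z''$ and $J$ to $\mathsf{out}$. Each listed link at $g_j$ or $g'_j$ costs $K^j$. The other listed links, and all processors with unspecified cost, cost $1$. Unlisted links are slow and cost $K^{s+1}$. All simple paths of listed links from $g'_0$ to $z$ in the selector have the same number $n$ of processors. We set $K=2n+2$.

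Suppose every outer assignment has a satisfying extension. Let $x$ be an interval mapping of any pipeline, and suppose that $x$ uses $z$. We remove $z$ without increasing any cost.

If $x$ uses a slow link before its output step, send the data to $J$ at the first such step and finish there. The earlier part of $x$ is a simple path of listed links, so it contains neither $J$ nor both of $z$ and $z'$. If it contains $z$, use $z'$ instead.

Otherwise, $x$ follows a simple path from $g'_0$ to $z$, which selects an outer assignment. Extend it to a satisfying assignment $(a_i)$. In the checker, follow the branches $(i,a_i)$ and continue to $g_{k+1}$. Cross each clause $j$ through $(i,1-a_i,j)$, for a variable $i$ that satisfies it, and finish on $z''$. This path is simple, has the same link costs as that of $x$, and has no larger processor costs. Assign it the same intervals. Hence $z$ is not critical.

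Conversely, suppose some outer assignment has no satisfying extension. Let $x$ be its path in the selector, with one stage per processor. Take $\delta_i=1/d(x_i,x_{i+1})$ and $w_i=1/c(x_i)$, so that $T(\pi,x)=2n+1<K$.

Suppose an interval mapping $y$ avoids $z$ and has latency below $K$. All nonzero costs are powers of $K$, so each cost along $y$ is at most the corresponding cost along $x$. In particular $y$ uses no slow link, and therefore lies in the checker.

When $x$ is on $g'_j$, the mapping $y$ is on $g_j$. Indeed, its speed forces a checkpoint of index at least $j$, and no link of cost above $K^j$ has been available so far.

The clause links are unavailable up to the stage of $g_k$. So $y$ goes straight through one branch of each variable, which defines an assignment. For an outer variable, the costs at the two ends of the branch force the same bit as in $x$. Next, $y$ goes from $g_{k+j}$ to $g_{k+j+1}$ in two steps, through some $(i,a,j)$. As $y$ is an interval mapping, this processor was not used earlier. So variable $i$ has the value $1-a$, which satisfies clause $j$. We have obtained a satisfying extension, a contradiction. Thus $\pi$ is a witness. ∎

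### 4.4 General mappings on Fully Heterogeneous platforms

**Theorem 3.** *On Fully Heterogeneous platforms, deciding whether a given processor is critical for general mappings is NEXPTIME-complete. So is deciding whether the platform has any critical processor.*

Informally, a witness is the transcript of an exponentially long computation. The clock of Section 3 keeps the mappings moving, and the amounts of work $w_i$ serve as registers with exponentially many digits. Mappings that avoid $z$ profit from any error in the transcript.

We use an intermediate model. An *automaton* has an alphabet $\{1,\dots,A\}$, finitely many states, sets of initial and final states, and finitely many transitions $(q,a,\gamma,q')$. Here $q$ and $q'$ are states, $a$ is a letter, and $\gamma\in[-2,2]^3$ is rational.

A *data word* of length $p\ge1$ is a sequence $(a_1,\rho_1)\cdots(a_p,\rho_p)$ with $\rho_\tau\in\mathbb Q_{\ge0}^3$. A *run* on it is a path of transitions that reads $a_1\cdots a_p$ from an initial state to a final state. The *value* of the run is $\sum_\tau\gamma_\tau\cdot\rho_\tau$, where $\gamma_\tau$ is the vector of its $\tau$-th transition. The data word is *rejected* if all its runs have positive value. This includes the case where it has no run.

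**Lemma 4.** *Given an automaton and integers $k\ge1$ and $K>9\cdot2^k$, one can build a platform and a processor $z$ such that:*

1. *if $z$ has a witness with $n$ stages, some data word of length at most $n$ is rejected;*
2. *if some data word of length at most $2^k$ is rejected, $z$ is critical;*
3. *if some data word of length at most $2^k$ has no run, the slowdown of $z$ is at least $K/(9\cdot2^k)$.*

*The construction takes time polynomial in the size of the automaton, $k$ and $\log K$. The number of processors does not depend on $K$. It is $\Theta(k)$ when the numbers of states, letters and transitions are bounded.*

*Proof.* Add a new state $q_*$, initial but not final, with a loop $(q_*,a,0,q_*)$ for each letter $a$. This creates no run. We define a scheme with the following vertices.

- Each state $q$ has a *head* $h_q$ of cost $1$ and a *tail* $t_q$ of cost $K$.
- Each state $q$ has, for each *rank* $1\le j\le k$, a *clock* $v_{q,j}$ of cost $K^{-j}$.
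- Each transition $e=(q,a,\gamma,q')$ has three vertices $e_1,e_2,e_3$, whose costs are the coordinates of $(3,3,3)+\gamma$.

The arcs and their costs are

$$h_q\xrightarrow{K^{-a}}e_1\xrightarrow{1}e_2\xrightarrow{1}e_3\xrightarrow{K^{a-A}}t_{q'},\qquad t_q\xrightarrow{K^{2j-1}}v_{q,j}\xrightarrow{K^{2j}}h_q,$$

together with unit arcs $\mathsf{in}\to h_q$ for initial $q$ and $t_q\to\mathsf{out}$ for final $q$. We set $t_*=t_{q_*}$ and $D=K^{2k+1}$.

*Proof of 1.* Take the marked route given by Lemma 3. It stays among the vertices of $q_*$ and its loops. It passes through $p$ loops, where $1\le p\le n$, with letters $a_1,\dots,a_p$. Let $\rho_\tau$ list the total work done on $e_1,e_2,e_3$ during pass $\tau$.

Every run on this data word gives an exit route, with the same stays and the same clock ranks. The cost of this exit route equals the cost of the marked route plus the value of the run. By Lemma 3, every such value is positive.

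*Proof of 2 and 3.* Take a rejected data word of length $p\le2^k$. Scale it so that the entries of all the $\rho_\tau$ sum to at most $1/3$. It is still rejected.

Let $n=6p-1$. For $1\le\tau<p$, call stage $6\tau$ a *tick*. Its *rank* is the largest $j$ such that $2^{j-1}$ divides $\tau$. Ranks are at most $k$, and between two ticks of equal rank there is a tick of higher rank.

Consider the following marked route. In stages $6\tau-5,\dots,6\tau-1$ it visits $h_{q_*},e_1,e_2,e_3,t_*$, where $e$ is the loop with letter $a_\tau$. At each tick it visits the clock of that rank. Let $x$ be the corresponding mapping.

Define $\pi$ by $\delta_i=1/d(x_i,x_{i+1})$ for all $i$. The works of the three middle stages of pass $\tau$ are the entries of $\rho_\tau$. Every other stage has $w_i=1/c(x_i)$. Then

$$T(\pi,x)\le(n+1)+(n-3p)+1=9p<K.$$

Let $y$ avoid $z$ and have latency below $K$. Each term of (1) is then below $K$, which gives three facts.

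- (a) For every $i$, $d(y_i,y_{i+1})\le d(x_i,x_{i+1})$, because link costs are powers of $K$. In particular $y$ uses no slow link, $y_1$ is a head, and $y_n$ is a tail.
- (b) At a tick of rank $j$, $y$ is on a clock of rank at least $j$.
- (c) At the stage after a tick, $y$ is not on a tail.

We claim that at every tick $i$ of rank $j$, the processor $y_{i-1}$ is a tail, $y_i$ is a clock of rank $j$, and $y_{i+1}$ is a head.

We use decreasing induction on $j$. Let $i'<i<i''$ be the nearest ticks of higher rank, with default values $0$ and $n+1$. By induction or by (a), neither $y_{i'+1}$ nor $y_{i''-1}$ is a clock. Between these two stages, $y$ must therefore enter and leave the clock $y_i$. By (b), both moves cost at least $K^{2j-1}$. Since $i$ is the only tick of rank at least $j$ in this range, (a) allows such costs only at steps $i-1$ and $i$. The entering link thus costs exactly $K^{2j-1}$, so it joins a tail to a clock of rank $j$. The leaving link ends on a tail or a head, and (c) excludes a tail. This proves the claim.

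In each pass, then, $y$ goes from a head to a tail in four steps of cost at most $1$. It must follow forward the four arcs of one transition, with some letter $a$. By (a), $K^{-a}\le K^{-a_\tau}$ and $K^{a-A}\le K^{a_\tau-A}$, so $a=a_\tau$.

Every step of $y$ thus follows an arc forward, and $y$ stays on floor $0$. Since it avoids $z$, it ends on the tail of a final state. So $y$ follows a run, and $T(\pi,y)-T(\pi,x)$ is the value of that run, which is positive. All other mappings that avoid $z$ have latency at least $K>T(\pi,x)$. Hence $\pi$ is a witness.

If the data word has no run, no such $y$ exists. Then $L_z(\pi)\ge K$, while $0<L(\pi)\le9\cdot2^k$. ∎

Next we make the automaton check a computation. Suppose each letter $a$ comes with a nonnegative integer $3\times3$ matrix $N_a$ whose last row is $(0,0,1)$. Two distinct letters are called *start* and *end*, and the others are *ordinary*. A *program* is a word $a_1\cdots a_p$ consisting of start, then ordinary letters, then end. It is *successful* if the column vector $(X,Y,1)=N_{a_p}\cdots N_{a_1}(0,0,1)$ has $X=Y$.

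**Lemma 5.** *One can build in polynomial time an automaton with 31 states and $O(A)$ transitions, such that the letter sequences of its rejected data words are exactly the successful programs.*

*Proof.* The automaton has two disjoint parts. The first is a four-state finite automaton, with zero vectors, that accepts the words that are not programs. So only programs can be rejected, and on programs only the second part has runs.

Let $\Lambda$ be the largest column sum of the matrices $N_a$, and put $M_a=N_a/\Lambda$. Then $\|M_a\rho\|_1\le\|\rho\|_1$ for all $\rho$. The second part has the 27 states $\sigma\in\{-1,0,1\}^3$ and all transitions

$$(\sigma,\ a,\ M_a^{\top}\sigma'-\sigma,\ \sigma').$$

Their vectors lie in $[-2,2]^3$. The initial state is $(1,1,0)$, and the final states are $(1,-1,1)$ and $(-1,1,1)$.

Write $\rho_1=(X_1,Y_1,U_1)$. A run $\sigma_0,\dots,\sigma_p$ has value

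$$-X_1-Y_1+\sum_{\tau=1}^{p-1}\sigma_\tau\cdot(M_{a_\tau}\rho_\tau-\rho_{\tau+1})+\sigma_p\cdot M_{a_p}\rho_p.$$

The minimum over all runs is $F(M_{a_p}\rho_p)-E$, where

$$F(X,Y,U)=U-|X-Y|,\qquad E=X_1+Y_1+\sum_{\tau=1}^{p-1}\|M_{a_\tau}\rho_\tau-\rho_{\tau+1}\|_1.$$

Let $\hat\rho=M_{a_p}\cdots M_{a_1}(0,0,U_1)$. The matrices do not increase the norm, so $\|M_{a_p}\rho_p-\hat\rho\|_1\le E$. The function $F$ is 1-Lipschitz for this norm. The minimum value is therefore at most

$$F(\hat\rho)=U_1\Lambda^{-p}\,(1-|X-Y|),$$

where $X$ and $Y$ are the integers computed by the program. If the data word is rejected, this quantity is positive, so $X=Y$.

Conversely, for a successful program take $\rho_1=(0,0,1)$ and $\rho_{\tau+1}=M_{a_\tau}\rho_\tau$. Then $E=0$, and the minimum value is $\Lambda^{-p}>0$. ∎

*Proof of Theorem 3.* By Lemmas 1 and 2, a critical processor has a witness of exponential size. We can guess it and check it with two shortest path computations. So both problems are in NEXPTIME.

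For hardness, fix a nondeterministic one-tape machine that runs in exponential time. We use its standard presentation as a string rewriting system [12]: configurations are words, moves are rules, and further rules let the accepting state erase the tape. An input is accepted exactly when its initial configuration $C_0$ rewrites to a fixed word $C_f$. In that case, some derivation has at most exponentially many steps, through words of at most exponential length.

Let $\#$ be a new symbol. Our letters are the following pairs of words $(\lambda,\mu)$:

- start is $(\text{empty word},\,C_0\#)$, and end is $(\#C_f,\,\text{empty word})$;
- each rule $\lambda\to\mu$ gives an ordinary letter $(\lambda,\mu)$;
- each symbol $b$, including $\#$, gives an ordinary letter $(b,b)$.

Cut the ordinary part of a program at the letters $(\#,\#)$, into blocks $B_1,\dots,B_s$. The concatenations of the first and second components of the program agree exactly when

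$$\lambda(B_1)\#\cdots\#\lambda(B_s)\#C_f=C_0\#\mu(B_1)\#\cdots\#\mu(B_s).$$

This says that $\lambda(B_1)=C_0$, that $\lambda(B_{i+1})=\mu(B_i)$ for $i<s$, and that $\mu(B_s)=C_f$. Each $\lambda(B_i)$ rewrites to $\mu(B_i)$, so agreement implies acceptance. Conversely, a derivation gives such a program, with one block per step. For an accepted input we thus get a program of length at most $2^k$, where $k$ is a fixed polynomial in the input length.

Regard the symbols as distinct nonzero digits in some base $B$. Let $[\lambda]$ be the integer written by a word $\lambda$, so that $[\cdot]$ is injective. Give the letter $(\lambda,\mu)$ the matrix of the map

$$(X,Y,U)\mapsto\big(B^{|\lambda|}X+[\lambda]U,\ B^{|\mu|}Y+[\mu]U,\ U\big).$$

A program is then successful exactly when its two concatenations agree.

Apply Lemma 5, and then Lemma 4 with $K=9\cdot2^k+1$. If the input is accepted, $z$ is critical by part 2. If $z$ is critical, part 1 yields a successful program, so the input is accepted.

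For the second problem, duplicate every processor other than $z$, keeping its speed and link costs. Join each processor to its duplicate by a link of cost $1$. Identifying duplicates never increases a latency, so $L$ and $L_z$ are unchanged. No duplicated processor is critical. Hence the new platform has a critical processor exactly when $z$ was critical. ∎

The same lemmas show that the exponential bound in Lemma 1 is needed.

**Corollary 1.** *For infinitely many $m$, there is a platform with $m$ processors and size polynomial in $m$, in which some processor is critical for general mappings but all its witnesses have $2^{\Omega(m)}$ stages.*

*Proof.* Use three letters. Start adds $(2^k-2)U$ to $Y$, the ordinary letter adds $U$ to $X$, and end is the identity. The only successful program has length $2^k$. Lemmas 5 and 4, with $K=9\cdot2^k+1$, give a platform with $m=\Theta(k)$. In it, $z$ is critical and every witness has at least $2^k$ stages. ∎

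**Remark.** Adding one constant to every $c(u)$ adds the same amount to all latencies of a given pipeline. Theorems 1–3 therefore hold even when all speeds are within any fixed factor greater than 1 of each other.

By contrast, the platforms in Theorem 3 have an exponentially large bandwidth ratio. A polynomial ratio cannot suffice, because Lemmas 1 and 2 then put the problem in NP, and NP ≠ NEXPTIME by the nondeterministic time hierarchy theorem.

### 4.5 Approximating the slowdown

One may be content with an estimate of how much latency a failure can cost.

**Theorem 4.** *Consider general mappings on Fully Heterogeneous platforms. Given a rational $\varepsilon>0$, the slowdown of a processor can be approximated within a factor $1+\varepsilon$ in polynomial space. It is PSPACE-hard to distinguish slowdown $1$ from slowdown at least $2^m$.*

*Proof.* Let $\kappa^-$ and $\kappa^+$ be the smallest and largest of all processor and link costs. By Lemma 1 and scaling, it suffices to consider pipelines with $n<2^m$, with $L(\pi)=1$, and with an optimal mapping that changes processor at every step. All their entries are at most $1/\kappa^-$.

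Round each entry up to a multiple of $\eta=\varepsilon/(2^{m+1}\kappa^+)$. This raises $L$ by at most $\varepsilon$ and does not lower $L_z$. Call a pipeline a *grid pipeline* if it has fewer than $2^m$ stages and its entries are multiples of $\eta$ not exceeding $1/\kappa^-+\eta$. The largest ratio $L_z/L$ over grid pipelines with $L>0$ is then within a factor $1+\varepsilon$ of the slowdown.

A nondeterministic machine can guess a grid pipeline one stage at a time. It stores only a counter and the shortest path distances to the current layer, with and without $z$. Over a common denominator, these numbers have polynomially many bits. By Savitch's theorem, we can test in polynomial space whether a given pair of numbers equals $(L(\pi),L_z(\pi))$ for some grid pipeline. Enumerating the pairs gives the largest ratio.

For hardness, it is PSPACE-complete to decide whether a nondeterministic finite automaton accepts all nonempty words [10]. If an automaton with $k$ states misses a nonempty word, the subset construction shows that it misses one of length at most $2^k$. Give every transition the zero vector, so that a data word is rejected exactly when it has no run. Apply Lemma 4 with $K=9\cdot2^{k+m}$, which is possible because $m$ does not depend on $K$. If all nonempty words are accepted, the slowdown is $1$ by part 1. Otherwise it is at least $2^m$ by part 3. ∎

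## 5 Related work and conclusion

We have shown that comparing a platform with its damaged version on all pipelines can be much harder than optimizing any single pipeline. For general mappings on Fully Heterogeneous platforms the gap is unconditional, since one problem is in P and the other is NEXPTIME-complete.

The model and the shortest path algorithm come from [2]. Benoit, Robert and Thierry [3] later proved that latency minimization is NP-complete for interval mappings. In both papers the pipeline is part of the input. Removing a node so as to lengthen a shortest path is the most vital node problem [5], and Masing, Lindner and Bortoletto [9] study which paths are needed when arc costs vary in intervals. There the graph is given, whereas here the number of layers is also quantified. We know of no earlier study of criticality over all pipelines.

The function $L$ resembles the function computed by a min-plus automaton. Equality and comparison of such automata are undecidable [8, 1], and Colcombet and Daviaud [4] give an algorithm for approximate comparison. Our problem stays decidable because a mapping may always remain on its processor and stages may be merged. The lower bounds for automata do not transfer directly, because links are symmetric and all stages rank the processors in the same order. Lemmas 3 and 4 overcome these restrictions.

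Several ingredients are classical. Letting nondeterminism look for an error in a proposed computation goes back to Meyer and Stockmeyer [10], and it is used for weighted automata in [1]. The word pairs in Theorem 3 follow the usual reduction to Post's correspondence problem, and their encoding by $3\times3$ matrices is due to Paterson [11]. The variable branches in Theorem 2 follow Even, Itai and Shamir [7]. The clock order and the count $2^m-1$ are the familiar ruler sequence and the bound for unique-maximum colorings of a path (see [6]).

Two questions remain open. The first is the complexity of criticality when all processors have exactly the same speed. The second concerns the bi-criteria setting of [2], where replication is allowed and a processor is critical if its loss worsens the trade-off between latency and reliability for some pipeline.
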